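\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[height=8.85in,width=6.45in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,parskip,times}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{\bfseries The Sharp ODE--SDE Gap\\ in Flow Matching Reinforcement Learning}
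\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Reinforcement learning (RL) fine-tunes a flow matching model with an SDE sampler, and the model is then deployed with an ODE sampler.
Su et al.\ bounded the total variation distance between the two samplers by $O(\sqrt\eps)$, where $\eps^2$ is the flow matching loss.
Their bound is exponential in the Lipschitz constant of the model and diverges as the noise level $\lambda$ tends to zero.
We determine the worst case of this distance.
Suppose the learned velocity has an $H$-Lipschitz divergence, the dimension is $d\ge2$, and sampling stops at time $1-\sigma\ge\frac12$.
For constant $\lambda>0$, the worst case is the smaller of $1$ and
\[
\min\Big\{\sqrt{H\eps},\ \frac{H(\sqrt\lambda+\eps)}{\sqrt\sigma}\Big\}
+\frac{\eps\sqrt\lambda}{\sigma}+\eps\sqrt{\frac d\sigma},
\]
up to universal constants and a factor $\log^2(e/\eps)$ on the last term.
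The upper bound involves no Lipschitz constant of either velocity, holds for every target with a finite mean, and extends to noise schedules that vanish on part of the trajectory.
Under the original hypotheses with all other parameters fixed, the exact rate for $\eps,\lambda\le1$ is $\sqrt{\min\{\eps,\lambda\}}$.
We deduce a stronger guarantee for the transfer of policy improvement from training to deployment.

\tableofcontents

\section{Introduction}
\label{sec:intro}

A flow matching model \cite{lipman,albergo} generates a sample by solving an ordinary differential equation (ODE) with a learned velocity.
Policy gradient methods need random transitions, so Flow-GRPO \cite{flowgrpo} and related algorithms \cite{dance,mix,temp} train with a stochastic differential equation (SDE) built from the same velocity.
The two samplers have the same law when the velocity is exact.
For a learned velocity they differ, and the difference limits what training rewards say about the deployed model.

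Su et al.\ \cite{su} quantified this difference.
Let $p_T$ and $q_T$ be the ODE and SDE laws at an early stopping time $T$.
Suppose the true velocity is globally Lipschitz, the learned velocity is $L$-Lipschitz with an $H$-Lipschitz divergence, the noise schedule $\lambda_t$ is continuous and positive, and the loss is at most $\eps^2$.
Their main theorem \cite[Theorems 4.1 and C.1]{su} states that
\begin{equation}
\label{eq:old}
\TV(p_T,q_T)\le C_{\rm ODE}\sqrt\eps+\tfrac12\sqrt{C_{\lambda,T}}\,\eps,
\end{equation}
with explicit constants that satisfy $C_{\rm ODE}\gtrsim (Td)^{1/4}e^{LT}$ and $C_{\lambda,T}\ge1/\inf_t\lambda_t$.

This bound is informative only when $\eps$ is exponentially small in $L$.
It also gets worse as the noise is reduced, although the two samplers coincide at zero noise, and it does not apply to methods that inject noise only in a window \cite{mix,temp}.
We replace \eqref{eq:old} by a bound without these defects and show that each of its terms is needed.

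\textbf{Contributions.} We prove three results.
\begin{itemize}
\item \textbf{Correctness for Every Target and Noise Level.}
Theorem~\ref{thm:upper} bounds the gap by $\sqrt{3H\eps}$ plus terms that are linear in $\eps$ up to logarithms.
For a given $H$, the coefficient of $\sqrt\eps$ does not depend on $L$, $d$, $T$ or the target.
At small noise the theorem goes below the square-root rate, down to $O(\eps\log^2(e/\eps))$.

\item \textbf{Matching Lower Bounds.}
Theorem~\ref{thm:lower} shows that the bound is sharp jointly in the loss, the noise level, $H$, $d$ and $T$, apart from the logarithmic factor on one term.
Corollary~\ref{cor:fixedL} gives the exact rate $\sqrt{\min\{\eps,\lambda\}}$ for the model class of \cite{su}.

\item \textbf{Performance Transfer.}
Theorem~\ref{thm:transfer} lowers the SDE improvement that suffices for an ODE improvement.
The new threshold can be met by a sequence of models measured against one fixed target, whereas the threshold of \cite{su} cannot (Remark~\ref{rem:transfer}).
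\end{itemize}

\paragraph{Related Works.}
Table~\ref{tab} lists the closest results.
Appendix~\ref{sec:related} compares them with ours and credits the ideas that our proofs borrow.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the samplers and the assumptions.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their limits.
The proofs are in Appendices~\ref{sec:pf-upper}--\ref{sec:pf-transfer}.

\begin{table}[t]
\centering
\caption{Bounds that do not assume accurate derivatives of the learned field. Rates are for small $\eps$ and small constant $\lambda$, with the other parameters fixed.}
\label{tab}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllcl}
\toprule
Work & Quantity & Rate & Gr\"onwall factor & Condition on the target\\
\midrule
Huang, Huang, Lin \cite{hhl} & TV, ODE vs.\ truth & $\sqrt\eps$ & No & Compact support\\
Huang, Li, Huang \cite{hlh} & KL, ODE vs.\ truth & $\eps$ & Yes & Lipschitz velocity and divergence\\
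Sheng et al.\ \cite{sheng} & $W_2$, ODE vs.\ SDE & $\sqrt\lambda$ & Yes & Not used\\
Su et al.\ \cite{su} & TV, ODE vs.\ SDE & $\sqrt\eps+\eps/\sqrt\lambda$ & Yes & Lipschitz velocity\\
\midrule
Theorem~\ref{thm:upper} & TV, ODE vs.\ SDE & $\sqrt{\min\{\eps,\lambda\}}+\eps\log^2(e/\eps)$ & No & Finite mean\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\textbf{Flow Matching.}
Let $X_0\sim p_0=N(0,I_d)$ and $X_1\sim p_1$ be independent, and put $X_t=tX_1+(1-t)X_0$.
We write $p_t^\star$ for the density of $X_t$ and $u(x,t)=\E[X_1-X_0\mid X_t=x]$ for the true velocity.
Fix $0<T<1$ and let $\sigma=1-T$.
The error of a learned velocity $v=u_\theta$ at time $t$ is
\[
\eps_t:=\big(\E|v(X_t,t)-u(X_t,t)|^2\big)^{1/2},
\]
where $|\cdot|$ is the Euclidean norm.

\textbf{ODE and SDE Inference.}
The score implied by $v$ is $\hat s(x,t)=(t\,v(x,t)-x)/(1-t)$.
As in \cite{su}, both samplers start from $p_0$, and they solve
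\begin{equation}
\label{eq:samplers}
\mathrm dY_t=v(Y_t,t)\dd t,\qquad
\mathrm dZ_t=\Big[v+\frac{\lambda_t}2\hat s\Big](Z_t,t)\dd t+\sqrt{\lambda_t}\dd W_t .
\end{equation}
For $t\le T$, let $p_t$ be the law of $Y_t$ and $q_t$ the law of $Z_t$.
We write $\|\cdot\|_1$ for the total mass norm of a signed measure, so that $\TV(p,q)=\frac12\|p-q\|_1$.

\begin{assumption}
\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] The target satisfies $\E|X_1|<\infty$.
\item[(ii)] The field $v$ and its Jacobian $D_xv$ are continuous on $\R^d\times[0,T]$, and $|v(x,t)|/(1+|x|)$ is bounded. For each $t$, the function $\Div v(\cdot,t)$ is $H$-Lipschitz.
\item[(iii)] The loss satisfies $\int_0^T\eps_t^2\dd t\le\eps^2$, where $0<\eps\le1$.
\item[(iv)] The schedule $\lambda:[0,T]\to[0,\infty)$ is bounded and piecewise continuous.
\end{enumerate}
\end{assumption}

For $\eps\le1$, the hypotheses of \cite[Theorem C.1]{su} imply Assumption~\ref{ass}.
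The growth condition in (ii) ensures that \eqref{eq:samplers} has global solutions. Its constant enters none of our bounds.

\textbf{Noise Parameters.}
The schedule enters our results through
\[
\kappa_t:=\frac{\lambda_t\,t^2}{(1-t)^2},\qquad
\Lambda:=\int_0^T\kappa_t\dd t,\qquad
\bar\kappa:=\sup_{t\le T}\kappa_t .
\]
For constant noise $\lambda$ and $T\ge\frac12$, we have $\Lambda\asymp\lambda/\sigma$ and $\bar\kappa\asymp\lambda/\sigma^2$, where $\asymp$ hides universal constants.
We call a schedule \emph{regular} if it is continuous, positive and nonincreasing, and $\kappa_t$ is nondecreasing.
Examples are the constant schedules, the schedule $a(1-t)$ of \cite{su}, and the truncations $\min\{a(1-t)/t,N\}$ of the Flow-GRPO schedule.

\section{Theoretical Analysis}
\label{sec:theory}

Section~\ref{sec:correct} gives the upper bound and Section~\ref{sec:sharp} the lower bounds.
Section~\ref{sec:transfer} applies them to RL.

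\subsection{Correctness}
\label{sec:correct}

\begin{theorem}[Correctness for Every Target and Noise Level]
\label{thm:upper}
There is a universal constant $C$ such that, under Assumption~\ref{ass}, $\TV(p_T,q_T)\le\Gamma(\eps)$, where
\begin{equation}
\label{eq:main}
\Gamma(\eps):=\min\Big\{\sqrt{3H\eps},\ 9H\Big(\sqrt\Lambda+\frac\eps{\sqrt\sigma}\Big)\Big\}
+2\eps\sqrt{\bar\kappa}+C\eps\sqrt{\frac d\sigma}\,\log^2\frac e\eps .
\end{equation}
In addition,
\begin{equation}
\label{eq:ode}
\TV(p_T,p_T^\star)\le\sqrt{H\eps}+C\eps\sqrt{\frac d\sigma}\,\log^2\frac e\eps .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:pf-upper}.
\end{proof}

Two ideas drive the proof.
First, $\Div u$ need not be Lipschitz, but for every target it extends analytically along most random lines.
This lets us split $\Div(v-u)$ into a $3H$-Lipschitz part and a part of mean size nearly linear in $\eps$.
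Second, both samplers can be at distance $\sqrt{H\eps}$ from $p_T^\star$, so a triangle inequality through $p_T^\star$ cannot give the second entry of the minimum.
We compare them with a corrected density, obtained by transporting the Lipschitz part along the \emph{true} flow.
The inverse of that flow is $(1-t)^{-1}$-Lipschitz for every target, which is why no factor $e^{LT}$ appears.

\begin{remark}[Schedules Used in Practice]
Theorem~\ref{thm:upper} allows $\lambda_t=0$ outside a window, as in \cite{mix,temp}.
The Flow-GRPO schedule $a(1-t)/t$ is unbounded at $t=0$, but all of its truncations satisfy $\bar\kappa\le a/\sigma$ and $\Lambda\le a\log(1/\sigma)$.
The bound is therefore uniform in the truncation level.
\end{remark}

\subsection{Sharpness}
\label{sec:sharp}

Given $d,T,H,\eps$ and the schedule, let $\Gap$ be the supremum of $\TV(p_T,q_T)$ over all pairs $(p_1,v)$ that satisfy Assumption~\ref{ass}.

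\begin{theorem}[Matching Lower Bound]
\label{thm:lower}
There is a universal constant $c>0$ such that, for all $d\ge2$, $\frac12\le T<1$, $H>0$, $0<\eps\le1$ and every regular schedule,
\[
\Gap\ge c\,\min\bigg\{1,\ \min\Big\{\sqrt{H\eps},\ H\Big(\sqrt\Lambda+\frac\eps{\sqrt\sigma}\Big)\Big\}
+\eps\sqrt{\bar\kappa}+\eps\sqrt{\frac d\sigma}\bigg\}.
\]
The same holds if the supremum is restricted to a point mass target and to velocities that are smooth and globally Lipschitz in $x$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:pf-lower}.
\end{proof}

Two of the four examples behind this theorem use large Lipschitz constants.
If $L$ is held fixed, as in \cite{su}, the answer is simpler and has no logarithm.

\begin{corollary}[Exact Rate under the Original Hypotheses]
\label{cor:fixedL}
Fix $d\ge1$, $\frac12\le T<1$, $H>0$ and $L\ge1+1/\sigma$.
Let the noise be a constant $\lambda\in(0,1]$.
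Consider the pairs in Assumption~\ref{ass} for which $\E|X_1|^2<\infty$, $u$ is globally Lipschitz in $x$ uniformly in $t$, and $v\in C([0,T];C^2)$ satisfies $\|D_xv\|_{\rm op}\le L$.
Over these pairs,
\[
c_1\sqrt{\min\{\eps,\lambda\}}\le\sup\TV(p_T,q_T)\le C_1\sqrt{\min\{\eps,\lambda\}},
\]
where $c_1,C_1>0$ depend only on $d,T,L,H$.
\end{corollary}

\begin{proof}
See Appendix~\ref{sec:pf-cor}.
\end{proof}

Thus \eqref{eq:old} has the right order when $\lambda\gtrsim\eps$ and the wrong order when $\lambda\ll\eps$.
At $\lambda=\eps^2$, for example, it gives a bound of order one, while the true worst case is of order $\eps$.

\subsection{SDE-to-ODE Performance Transfer}
\label{sec:transfer}

Let $r$ be a measurable reward with $|r|\le R$.
Put $J_{\rm ODE}(\theta)=\E\,r(Y_T)$ and $J_{\rm SDE}(\theta)=\E\,r(Z_T)$, where the samplers use $v=u_\theta$.

\begin{theorem}[Transfer of Improvement]
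\label{thm:transfer}
Suppose each iterate $u_{\theta_i}$ satisfies Assumption~\ref{ass} with error $\eps^{(i)}$, for a target that may depend on $i$.
If $J_{\rm SDE}(\theta_{i+1})\ge J_{\rm SDE}(\theta_i)+\Delta_i$, then
\[
J_{\rm ODE}(\theta_{i+1})\ge J_{\rm ODE}(\theta_i)+\Delta_i-2R\big(\Gamma(\eps^{(i)})+\Gamma(\eps^{(i+1)})\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:pf-transfer}.
\end{proof}

\begin{remark}[Practical Implication]
\label{rem:transfer}
Theorem 4.2 of \cite{su} has the same form, with the right side of \eqref{eq:old} in place of $\Gamma$.
When all iterates are measured against one target, its penalty always exceeds $\Delta_i>0$, so it never certifies an improvement.
Our penalty is $o(\sqrt\eps)$ when $\lambda=o(\eps)$, and gains of order $\sqrt\eps$ do occur in that regime.
Appendix~\ref{sec:pf-transfer} verifies both statements.
\end{remark}

\section{Discussion and Conclusion}
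\label{sec:conclusion}

The mismatch between stochastic training and deterministic deployment is controlled by the loss, the noise and the regularity of the learned divergence.
No bound on the learned Jacobian and no regularity of the data are needed.
With $H$, $d$ and $T$ fixed, the worst case is of order $\sqrt\eps$ for $\eps\le\lambda\le1$.
It decreases like $\sqrt\lambda$ for smaller noise, until it reaches order $\eps$ up to logarithms.

We do not know whether the factor $\log^2(e/\eps)$ in \eqref{eq:main} can be removed.
Like \cite{su}, we work in continuous time.
Our results also do not address how the noise level affects exploration, and hence the size of the improvement $\Delta_i$ that an algorithm achieves.

\clearpage
\appendix
\part*{Appendix}

\section{Related Works}
\label{sec:related}

\textbf{Error Bounds for Deterministic Samplers.}
Wasserstein bounds for flow matching follow from Gr\"onwall's inequality \cite{benton}.
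Li et al.\ \cite{lwcc} prove total variation bounds when the Jacobian of the score is also accurate, and show by an example that $L^2$ accuracy alone is insufficient.
Su, Hu, Pi and Liu \cite{sukl} bound the KL divergence by $O(\eps)$ under regularity of both velocities.
Huang, Li and Huang \cite{hlh} find the sharp KL exponent when both velocities have bounded Jacobians and H\"older divergences.

The closest result to \eqref{eq:ode} is due to Huang, Huang and Lin \cite[Theorem 3.5]{hhl}; see also \cite{hhl2}.
They already avoid the Gr\"onwall factor.
In Ornstein--Uhlenbeck time, and omitting powers of the horizon, their bound is $d^{3/4}\sqrt{(L'+D^3\tau^{-2})\eps}$.
Here $L'$ bounds the entries of the first two derivatives of the learned score, $D$ bounds the coordinates of the data, and $\tau$ is the stopping parameter.
Entrywise bounds give $H\le d^{3/2}L'$, so $\sqrt{H\eps}$ corresponds to the part of their bound that depends on the model.
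We replace the part that depends on the data by a term nearly linear in $\eps$, uniformly over targets.
None of these bounds involves the noise level of an SDE sampler.

\textbf{The ODE--SDE Gap.}
KL bounds for the SDE that scale like $\eps^2/\lambda$ appear in \cite{albergo}, and a bound of this type gives the second term of \eqref{eq:old}.
Deveney et al.\ \cite{deveney} control the Wasserstein gap by a Fokker--Planck residual.
Sheng et al.\ \cite{sheng} study the reward gap in RL fine-tuning and prove a Wasserstein bound of order $\sqrt\lambda$ for small noise, with a Gr\"onwall constant.
The upper bound $C_1\sqrt\lambda$ in Corollary~\ref{cor:fixedL} is a total variation analogue of their result.
To our knowledge, the noise dependence in Theorem~\ref{thm:upper} without such a constant, and the matching lower bound, are new.

\textbf{Proof Techniques.}
The noiseless case of Lemma~\ref{lem:compare} is the $L^1$ estimate for transport equations used in \cite{hhl,ldg}, and its noise term plays the role of Girsanov's theorem.
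Interpolating between the velocity error and a second derivative bound is the method of \cite{hhl}.
The principle that differentiating a Gaussian mixture costs only logarithmic factors is familiar from empirical Bayes theory \cite{jz}.
Our extrapolation weights come from M.~Riesz's interpolation formula \cite{riesz}.
Oscillating velocities serve as counterexamples for the ODE in \cite{lwcc,hlh}, and Lemma~\ref{lem:osc} is an example of the same kind.
The passage from total variation to rewards is that of \cite{su}.

\section{Proof of Theorem \ref{thm:upper}}
\label{sec:pf-upper}

Appendix~\ref{sec:pf-upper-prelim} collects properties of the true flow, a comparison lemma for both samplers, and a splitting of the divergence error.
Appendix~\ref{sec:pf-upper-main} applies the comparison lemma twice.
Assumption~\ref{ass} is in force throughout. We write
\[
\delta=v-u,\qquad s=\nabla\log p_t^\star,\qquad \clip(z)=\max\{-1,\min\{1,z\}\}.
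\]

\subsection{Preliminaries}
\label{sec:pf-upper-prelim}

The first lemma records standard facts about Gaussian interpolation.

\begin{lemma}[The True Flow]
\label{lem:true}
\leavevmode
\begin{enumerate}
\item[(a)] On $\R^d\times[0,T]$, the density $p^\star$ is positive and $C^1$, the fields $u$ and $D_xu$ are continuous, and $\partial_tp^\star+\Div(p^\star u)=0$.
\item[(b)] For $0<t\le T$, we have $\E|s(X_t,t)|^2\le d/(1-t)^2$ and
\begin{equation}
\label{eq:Du}
\hat s-s=\frac{t\,\delta}{1-t},\qquad
D_xu=-\frac{I}{1-t}+\frac{\Cov(X_0\mid X_t=x)}{t(1-t)}.
\end{equation}
\item[(c)] For fixed $t$, $\E[e^{|X_0|^2/2}\mid X_t=x]$ is finite and $\E[|X_0|^2\mid X_t=x]=O(1+|x|^2)$.
\item[(d)] For $0\le t'\le t\le T$, the backward flow $\Phi_{t',t}$ of $u$ from time $t$ to time $t'$ is defined on all of $\R^d$. It is $(1-t)^{-1}$-Lipschitz and pushes $p_t^\star$ forward to $p_{t'}^\star$.
\end{enumerate}
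\end{lemma}

\begin{proof}
(a) Let $\gamma(x,t,y)$ be the density of $N(ty,(1-t)^2I)$ at $x$. Then
\[
p^\star=\int\gamma\,p_1(\mathrm dy),\qquad p^\star u=\int\frac{y-x}{1-t}\,\gamma\,p_1(\mathrm dy).
\]
Both integrands, their $x$-derivatives and $\partial_t\gamma$ are $O(1+|y|)$, locally uniformly in $(x,t)$.
We may therefore differentiate under the integral, and the continuity equation holds for each $y$.

(b) Differentiating $\gamma$ gives
\[
s=-\frac{\E[X_0\mid X_t=x]}{1-t},\qquad D_xs=\frac{\Cov(X_0\mid X_t=x)-I}{(1-t)^2}.
\]
Since $X_1-X_0=(X_t-X_0)/t$, we also have $u=(x+(1-t)s)/t$. The three claims follow.

(c) By Bayes' rule, $\E[e^{|X_0|^2/2}\mid X_t=x]=(2\pi(1-t)^2)^{-d/2}/p_t^\star(x)$.
Restricting $p_1$ to a ball of positive mass shows that $-\log p_t^\star(x)\le O(1+|x|^2)$. Now apply Jensen's inequality.

(d) By \eqref{eq:Du}, $D_xu\succeq-I/(1-t)$.
Hence $x\cdot u(x,t)\ge-|x|^2/(1-t)-|x||u(0,t)|$, which rules out explosion backward in time.
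The same matrix inequality shows that $|\xi_t-\xi'_t|/(1-t)$ is nondecreasing for any two trajectories $\xi,\xi'$. This gives the Lipschitz bound.
The map $\Phi=\Phi_{t',t}$ is injective and $C^1$, and Liouville's formula with (a) gives $(p_{t'}^\star\circ\Phi)\det D\Phi=p_t^\star$.
So $\Phi$ pushes $p_t^\star$ to the restriction of $p_{t'}^\star$ to the range of $\Phi$.
This restriction has mass one, so it equals $p_{t'}^\star$.
\end{proof}

The next lemma compares both samplers with a trial density, which need not be normalized.
It never divides by $\lambda_t$.

\begin{lemma}[Comparison with a Trial Density]
\label{lem:compare}
Let $\rho>0$ be locally Lipschitz on $\R^d\times[0,T]$, with $\rho_0=p_0$ and $\sup_t\int\rho_t<\infty$. Put
\[
A=\int_0^T\!\!\int|\partial_t\rho+\Div(\rho v)|\dd x\dd t,\qquad
B^2=\int_0^T\lambda_t\int|\hat s-\nabla\log\rho|^2\rho\dd x\dd t .
\]
Then
\begin{equation}
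\label{eq:compare}
\|p_T-\rho_T\|_1\le A,\qquad
\|q_T-\rho_T\|_1\le A+\tfrac12B\big(B+\sqrt{1+A}\big).
\end{equation}
In particular, $\TV(p_T,q_T)\le A+B$.
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:compare} is the second one for $\lambda\equiv0$.
The last claim follows from \eqref{eq:compare} when $A,B\le1$ and is trivial otherwise.
It remains to prove the second inequality when $A$ and $B$ are finite.

\emph{A smooth case.}
Suppose first that $v$ is smooth with compact support.
Let $\rho\ge0$ be Lipschitz with compact support, with $\rho_0\le p_0$ and $\rho\hat s-\nabla\rho=\sqrt\rho\,j$ for some field $j$.
Put $\mathcal E=\partial_t\rho+\Div(\rho v)$, $A=\iint|\mathcal E|$ and $B^2=\iint\lambda_t|j|^2$.

Take $\varphi_T\in C_c^\infty(\R^d)$ with $|\varphi_T|\le1$, and let $\varphi_t(x)=\E[\varphi_T(Z_T)\mid Z_t=x]$.
The noise is additive and the drift has bounded spatial derivatives of every positive order.
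So $\varphi$ is smooth in $x$, $|\varphi|\le1$, and the backward Kolmogorov equation
\[
(\partial_t+\mathcal L)\varphi=0,\qquad \mathcal L=v\cdot\nabla+\tfrac{\lambda_t}2(\hat s\cdot\nabla+\Delta),
\]
holds away from the jumps of $\lambda$. For $\psi=\varphi$ and for $\psi=\varphi^2-1$, integration by parts gives
\begin{equation}
\label{eq:dual}
\int\psi_T\rho_T-\int\psi_0\rho_0
=\iint\Big[\rho\,(\partial_t+\mathcal L)\psi+\psi\,\mathcal E-\frac{\lambda_t}2\sqrt\rho\,j\cdot\nabla\psi\Big].
\end{equation}
Let $D^2=\iint\lambda_t\rho|\nabla\varphi|^2$, which is finite.
For $\psi=\varphi^2-1\in[-1,0]$, we have $(\partial_t+\mathcal L)\psi=\lambda_t|\nabla\varphi|^2$, and the left side of \eqref{eq:dual} is at most $1$.
Cauchy--Schwarz gives $D^2\le1+A+BD$, so $D\le B+\sqrt{1+A}$.
For $\psi=\varphi$, the right side of \eqref{eq:dual} is at most $A+\frac12BD$ in absolute value.
Since $\int\varphi_0p_0=\E\varphi_T(Z_T)$, taking the supremum over $\varphi_T$ yields
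\begin{equation}
\label{eq:smoothcase}
\|q_T-\rho_T\|_1\le\|p_0-\rho_0\|_1+A+\tfrac12B\big(B+\sqrt{1+A}\big).
\end{equation}

\emph{The general case.}
Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and equal $1$ on the unit ball, and put $\chi_N(x)=\chi(x/N)$.
Choose smooth compactly supported $v_n$ with $v_n\to v$ and $D_xv_n\to D_xv$ locally uniformly, and let $\hat s_n$ be the implied scores.
Apply \eqref{eq:smoothcase} to $v_n$ and $\chi_N^2\rho$, with
\[
j=\sqrt\rho\,\big[\chi_N(\hat s_n-\nabla\log\rho)-2\nabla\chi_N\big].
\]
First let $n\to\infty$.
The right side converges because $\chi_N$ has compact support.
When driven by the same initial point and Brownian motion, the SDE solutions converge pathwise, since the drifts converge locally uniformly to a locally Lipschitz drift with a global solution.
The norm $\|\cdot\|_1$ is lower semicontinuous under weak convergence, so \eqref{eq:smoothcase} holds for $v$ and $\chi_N^2\rho$.

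Now let $N\to\infty$.
The cutoff adds the term $2\chi_N\rho\,v\cdot\nabla\chi_N$ to the residual.
By linear growth of $v$, this term is bounded by a constant times $\rho\one_{\{|x|\ge N\}}$, so its integral tends to zero.
Also $\iint\lambda_t\rho|\nabla\chi_N|^2\to0$, and $\chi_N^2\rho_t\to\rho_t$ in $L^1$ for $t=0,T$. This proves \eqref{eq:compare}.
\end{proof}

We next need a stable way to recover a polynomial at $0$ from its values elsewhere.

\begin{lemma}[Extrapolation Weights]
\label{lem:riesz}
For every integer $m\ge1$ there are finitely many nodes $z_j\in[-1,1]\setminus\{0\}$ and real weights $c_j$ such that
\[
\sum_j|c_j|\le2,\qquad\sum_j\frac{|c_j|}{|z_j|}\le2m,\qquad
\sum_jc_jP(z_j)=P(0)
\]
for every polynomial $P$ of degree at most $m$.
\end{lemma}

\begin{proof}
Riesz's formula \cite{riesz} states that every trigonometric polynomial $F$ of degree at most $n$ satisfies
\[
F'(0)=\sum_{j=1}^{2n}(-1)^{j+1}w_jF(\vartheta_j),\qquad
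\vartheta_j=\frac{(2j-1)\pi}{2n},\quad w_j=\frac1{4n\sin^2(\vartheta_j/2)},
\]
and that $\sum_jw_j=n$.
Take $n=2m$ and $F(\vartheta)=m^{-1}\sin(m\vartheta)P(\sin\vartheta)$, so that $F'(0)=P(0)$.
Set $z_j=\sin\vartheta_j\ne0$ and $c_j=(-1)^{j+1}w_j\sin(m\vartheta_j)/m$.
The two bounds follow from $|\sin m\vartheta|\le\min\{1,m|\sin\vartheta|\}$.
\end{proof}

The last lemma is what removes all regularity assumptions on the target.

\begin{lemma}[Splitting the Divergence Error]
\label{lem:split}
Fix $0<t\le T$ with $\eps_t<\infty$, and an integer $m\ge1$.
Then $\Div\delta(\cdot,t)=g+f$, where $g$ is $3H$-Lipschitz, $|g|\le H$, and
\[
\E|f(X_t)|\le\frac{48\,m^2\sqrt d\,\eps_t}{1-t}+\frac{70\,d\,2^{-m}}{t(1-t)} .
\]
\end{lemma}

\begin{proof}
Write $\tau=1-t$, $X=X_t$ and $\ell=1/(16m\sqrt d)$.
Let $G\sim N(0,I_d)$ be independent of $(X_0,X_1)$.
With the weights of Lemma~\ref{lem:riesz}, define
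\[
Q\phi(x)=\sum_jc_j\,\E\,\phi(x+\tau\ell z_jG),\qquad g=\Div v-Q\Div v .
\]
Since $\sum_j c_j=1$ and $\sum_j|c_j|\le2$, the function $g$ is $3H$-Lipschitz and $|g|\le2H\ell\sqrt d\le H$.

Put $b(x)=\tr\Cov(X_0\mid X=x)$. By \eqref{eq:Du}, $\Div u=-d/\tau+b/(t\tau)$. Therefore
\begin{equation}
\label{eq:f}
f:=\Div\delta-g=Q\Div\delta+\frac{Qb-b}{t\tau}.
\end{equation}
The Gaussian averages exist because $\delta$, $\Div\delta$ and $b$ grow at most polynomially, by Lemma~\ref{lem:true}(c).

\emph{Step 1: The term $Q\Div\delta$.}
Let $S=G\cdot X_0$ and $\Theta_z=\exp(zS-z^2|G|^2/2)$ for real $|z|\le\ell$.
Shifting the Gaussian $X_0$ by $zG$ shows that, for $\phi\ge0$,
\begin{equation}
\label{eq:shift}
\E\,\phi(X+\tau zG,G)=\E[\phi(X,G)\Theta_z]\le\tfrac32\big(\E\,\phi(X,G)^2\big)^{1/2}.
\end{equation}
Here we used $\E\Theta_z^2=(1-2z^2)^{-d/2}\le(1-2dz^2)^{-1/2}\le\frac94$.
For $z\ne0$, Gaussian integration by parts gives
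\[
\E(\Div\delta)(x+\tau zG)=\frac{\E[\delta(x+\tau zG)\cdot G]}{\tau z}.
\]
Since $\E(\delta(X)\cdot G)^2=\eps_t^2$, inequality \eqref{eq:shift} yields
\begin{equation}
\label{eq:Qdiv}
\E|Q\Div\delta(X)|\le\frac{3\eps_t}{2\tau\ell}\sum_j\frac{|c_j|}{|z_j|}\le\frac{48\,m^2\sqrt d\,\eps_t}{\tau}.
\end{equation}

\emph{Step 2: Analyticity of $b$ along a random line.}
Moving $x$ to $x+\tau zG$ reweights the conditional law of $X_0$ by $e^{-zG\cdot X_0}$ and then translates it by $zG$.
Translation does not change a covariance. Hence, for real $z$,
\begin{equation}
\label{eq:btilde}
\tilde b(z):=b(X+\tau zG)=\frac{M_2(z)}{M_0(z)}-\frac{M_1(z)\cdot M_1(z)}{M_0(z)^2},
\end{equation}
where
\[
\big(M_0,M_1,M_2\big)(z)=\E\big[(1,\,X_0,\,|X_0|^2)\,e^{-zS}\mid X,G\big].
\]
These three functions are entire by Lemma~\ref{lem:true}(c), and we extend the dot product bilinearly. Define
\[
U=\E[e^{2\ell|S|}\mid X,G],\qquad V=\E[|X_0|^2e^{2\ell|S|}\mid X,G].
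\]
On the event $\{U\le\frac32\}$, every complex $z$ with $|z|\le2\ell$ satisfies
\[
|M_0(z)-1|\le U-1\le\tfrac12,\qquad |M_2(z)|\le V,\qquad |M_1(z)|^2\le UV\le\tfrac32V .
\]
On this event, \eqref{eq:btilde} is therefore analytic on the disc $|z|\le2\ell$ and bounded there by $8V$.
By Cauchy's estimates, its Taylor polynomial of degree $m$ has error at most $8V2^{-m}$ on $[-\ell,\ell]$.
Lemma~\ref{lem:riesz} then gives
\begin{equation}
\label{eq:good}
\Xi:=\Big|\sum_jc_j\tilde b(\ell z_j)-\tilde b(0)\Big|\le16\,V\,2^{-m}\qquad\text{on }\{U\le\tfrac32\}.
\end{equation}

\emph{Step 3: Averaging over the line.}
For $|a|<1$ we have $\E e^{aS}=(1-a^2)^{-d/2}$.
With $a=8m\ell=1/(2\sqrt d)$, this gives $\E e^{8m\ell|S|}\le2(3/4)^{-1/2}\le3$.
Jensen's inequality gives $\E U^{4m}\le3$. By the Markov and Cauchy--Schwarz inequalities,
\[
\Pr(U>\tfrac32)\le3(\tfrac23)^{4m}\le3\cdot4^{-m},\qquad
\E V\le\big(\E|X_0|^4\,\E e^{4\ell|S|}\big)^{1/2}\le3d .
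\]
Next, $0\le b(X)\le\E[|X_0|^2\mid X]$, so $\E b(X)^4\le\E|X_0|^8\le105d^4$.
By \eqref{eq:shift}, $\E\tilde b(z)^2\le\frac32\sqrt{105}\,d^2\le16d^2$ for real $|z|\le\ell$. Hence $(\E\,\Xi^2)^{1/2}\le12d$.
Combining these estimates with \eqref{eq:good},
\[
\E|Qb(X)-b(X)|\le\E\,\Xi\le48d\,2^{-m}+12d\sqrt3\,2^{-m}\le70d\,2^{-m}.
\]
Together with \eqref{eq:f} and \eqref{eq:Qdiv}, this proves the lemma.
\end{proof}

\subsection{Main Proof of Theorem \ref{thm:upper}}
\label{sec:pf-upper-main}

\begin{proof}
We may assume $\eps\sqrt d\le1$, since both bounds are trivial otherwise.
Below, $C$ denotes universal constants, and $\E_t$ denotes integration against $p_t^\star$.

\emph{Step 1: The error in the continuity equation.}
Apply Lemma~\ref{lem:split} with $m_t=\lceil\log_2(70d/(t\eps))\rceil$, and call the resulting functions $g_t$ and $f_t$.
The formula for $g_t$ makes sense for all $t\in(0,T]$, and it is jointly continuous in $(x,t)$ away from the countably many jumps of $m_t$.
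With $\omega_t=f_t+\delta\cdot s$, we have
\begin{equation}
\label{eq:source}
\Div(p^\star\delta)=p^\star(g+\omega),\qquad
\eta_t:=\E_t|\omega_t|\le\frac{49\,m_t^2\sqrt d\,\eps_t+\eps}{1-t},
\end{equation}
where we bounded $\E_t|\delta\cdot s|$ by Lemma~\ref{lem:true}(b).
Because $d\le\eps^{-2}$, we have $m_t\le C(\log(e/\eps)+\log(1/t))$, and so $\int_0^Tm_t^4(1-t)^{-2}\dd t\le C\sigma^{-1}\log^4(e/\eps)$.
Cauchy--Schwarz gives
\begin{equation}
\label{eq:eta}
\eta:=\int_0^T\eta_t\dd t\le C\eps\sqrt{\frac d\sigma}\,\log^2\frac e\eps .
\end{equation}

\emph{Step 2: The Lipschitz part is small on average.}
Fix $t$ with $\eps_t<\infty$, and fix $a>0$.
The function $\psi=\clip(g_t/a)$ is bounded by $1$ and is $(3H/a)$-Lipschitz.
The field $p^\star\delta$ and its divergence are integrable, so we may integrate by parts in \eqref{eq:source} to get $\E_t[\psi(g_t+\omega_t)]=-\E_t[\delta\cdot\nabla\psi]$. Hence
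\begin{equation}
\label{eq:interp}
\E_t\min\{g_t^2/a,\,|g_t|\}=\E_t[\psi g_t]\le\frac{3H\eps_t}a+\eta_t .
\end{equation}
We also use the elementary inequality
\begin{equation}
\label{eq:elem}
|z|\le a/4+\min\{z^2/a,\,|z|\}.
\end{equation}
Combining the two and optimizing over $a$ gives $\E_t|g_t|\le\sqrt{3H\eps_t}+\eta_t$.

\emph{Step 3: The true path as trial density.}
Apply Lemma~\ref{lem:compare} with $\rho=p^\star$.
The residual is $\Div(p^\star\delta)$, and $\int_0^T\sqrt{\eps_t}\dd t\le\sqrt\eps$ by H\"older's inequality.
Step 2 and \eqref{eq:Du} give
\[
A\le\sqrt{3H\eps}+2\eta,\qquad B^2=\int_0^T\kappa_t\eps_t^2\dd t\le\bar\kappa\eps^2 .
\]
Since $\TV(p_T,p_T^\star)\le A/2$, this proves \eqref{eq:ode}. It also gives
\begin{equation}
\label{eq:branch1}
\TV(p_T,q_T)\le\sqrt{3H\eps}+\eps\sqrt{\bar\kappa}+2\eta .
\end{equation}

\emph{Step 4: A corrected trial density.}
Define
\[
h_t(x)=-\int_0^tg_{t'}\big(\Phi_{t',t}(x)\big)\dd t',\qquad
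\hat h=\clip(h),\qquad \rho=p^\star e^{\hat h}.
\]
The function $g$ is bounded and $3H$-Lipschitz in $x$.
By Lemma~\ref{lem:true}(d), $h$ is locally Lipschitz in $(x,t)$, and almost everywhere
\begin{equation}
\label{eq:h}
(\partial_t+u\cdot\nabla)h=-g,\qquad |\nabla\hat h_t|\le|\nabla h_t|\le\frac{3Ht}{1-t}.
\end{equation}
Also $\rho_0=p_0$ and $0<\rho\le3p^\star$, so Lemma~\ref{lem:compare} applies.
By \eqref{eq:source} and \eqref{eq:h}, almost everywhere,
\begin{align}
\partial_t\rho+\Div(\rho v)
&=\rho\big[(\partial_t+u\cdot\nabla)\hat h+\delta\cdot\nabla\hat h+g+\omega\big]\notag\\
&=\rho\big[g\,\one_{\{|h|\ge1\}}+\delta\cdot\nabla\hat h+\omega\big].
\label{eq:resid}
\end{align}
The term $g$, which caused the square root in Step 3, now survives only where the clipping is active.

To bound its contribution, follow the trajectory $\xi_t=\Phi_{t,T}(X_T)$, which has law $p_t^\star$ at each time.
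Put $I_t=\int_0^t|g_{t'}(\xi_{t'})|\dd t'$. Then $|h_t(\xi_t)|\le I_t$, so
\[
\int_0^T|g_t(\xi_t)|\one_{\{|h_t(\xi_t)|\ge1\}}\dd t
\le\int_0^T\one_{\{I_t\ge1\}}\dd I_t=(I_T-1)_+
\le\int_0^T\min\{g_t^2,|g_t|\}(\xi_t)\dd t .
\]
The last step uses \eqref{eq:elem} with $a=1$, and $T<1$.
By \eqref{eq:interp} with $a=1$, the expectation of the right side is at most $3H\int_0^T\eps_t\dd t+\eta$.
Inserting this and \eqref{eq:h} into \eqref{eq:resid} gives
\[
A\le3\Big[3H\int_0^T\Big(1+\frac t{1-t}\Big)\eps_t\dd t+2\eta\Big]\le\frac{9H\eps}{\sqrt\sigma}+6\eta .
\]
By \eqref{eq:Du} and \eqref{eq:h}, $|\hat s-\nabla\log\rho|\le\frac t{1-t}(|\delta|+3H)$. Hence
\[
B\le\sqrt3\,\big(\eps\sqrt{\bar\kappa}+3H\sqrt\Lambda\big).
\]
Lemma~\ref{lem:compare} now gives
\begin{equation}
\label{eq:branch2}
\TV(p_T,q_T)\le9H\Big(\sqrt\Lambda+\frac\eps{\sqrt\sigma}\Big)+2\eps\sqrt{\bar\kappa}+6\eta .
\end{equation}
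The bound $\TV(p_T,q_T)\le\Gamma(\eps)$ follows from \eqref{eq:eta}, \eqref{eq:branch1} and \eqref{eq:branch2}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{sec:pf-lower}

Appendix~\ref{sec:pf-lower-prelim} sets up coordinates in which the true flow is at rest.
Appendix~\ref{sec:pf-lower-main} gives four perturbations that together account for all terms of the bound.
The schedule is regular and $T\ge\frac12$ throughout.

\subsection{Preliminaries}
\label{sec:pf-lower-prelim}

\textbf{Rescaled Coordinates.}
Let $p_1$ be the point mass at $0$. Then $p_t^\star=N(0,(1-t)^2I)$ and $u=-x/(1-t)$.
Put $y=x/(1-t)$ and $v(x,t)=u(x,t)+(1-t)w(y,t)$.
In the variable $y$, the ODE is $\dot y=w(y,t)$ and the SDE is
\begin{equation}
\label{eq:ysde}
\mathrm dy=\Big[\Big(1+\frac{\lambda_tt}{2(1-t)}\Big)w(y,t)-\frac{\nu_t}2y\Big]\mathrm dt+\sqrt{\nu_t}\dd W_t,
\qquad\nu_t=\frac{\lambda_t}{(1-t)^2}.
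\end{equation}
Rescaling preserves total variation.
We write $\E^{\rm ODE}_t$ and $\E^{\rm SDE}_t$ for expectations over $y$ at time $t$, and $y_1,\dots,y_d$ for its coordinates.
With $G\sim N(0,I_d)$, the loss equals $\int_0^T(1-t)^2\E|w(G,t)|^2\dd t$.
The Lipschitz constant of $\Div_xv$ is that of $\Div_yw$ divided by $1-t$.

Suppose $w=0$ on $[t_*,T]$, and put $N=\int_{t_*}^T\nu_t\dd t$.
On this interval, \eqref{eq:ysde} is an Ornstein--Uhlenbeck process. So for $\zeta\in\R^d$,
\begin{equation}
\label{eq:ou}
\E_T^{\rm SDE}e^{i\zeta\cdot y}=e^{-|\zeta|^2(1-e^{-N})/2}\;\E_{t_*}^{\rm SDE}e^{ie^{-N/2}\zeta\cdot y}.
\end{equation}
If $t_*<T$, this tends to zero as $|\zeta|\to\infty$, uniformly in $w$.

\textbf{Pulses.}
A \emph{pulse} of a field $F$ on an interval $I$ is $w(y,t)=\alpha(t)F(y)$, where $\alpha$ is the tent function on $I$ with $\int\alpha=1$ and $\max\alpha=2/|I|$.
During the pulse, the ODE applies the time-one flow of $F$.
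We use two intervals with disjoint interiors.
\begin{itemize}
\item An \emph{early} pulse uses $[0,\frac14]$. Its loss is at most $8\,\E|F(G)|^2$, and the Lipschitz constant of $\Div v$ is at most $11$ times that of $\Div F$.
\item A \emph{late} pulse uses $[T-\frac\sigma2,T-\frac\sigma4]$. Since $1-t\le\frac32\sigma$ there, its loss is at most $18\sigma\,\E|F(G)|^2$.
\end{itemize}

\begin{lemma}[An Oscillating Flow]
\label{lem:osc}
Let $k\ge1$ and $0<\beta\le1$. Let $\dot\xi_a=-(\beta/k)\sin(k\xi_a)$ for $a\in[0,1]$, with $\xi_0\sim N(0,1)$.
Then $\xi_1$ has a symmetric law, and
\[
\E\cos(k\xi_1)\ge e^{-k^2/2}+\beta/20 .
\]
\end{lemma}

\begin{proof}
The field is odd, which gives the symmetry.
Since $\frac{\mathrm d}{\mathrm da}\sin(k\xi_a)=-\beta\cos(k\xi_a)\sin(k\xi_a)$, we have $|\sin(k\xi_a)|\ge e^{-1}|\sin(k\xi_0)|$. Therefore
\[
\frac{\mathrm d}{\mathrm da}\E\cos(k\xi_a)=\beta\,\E\sin^2(k\xi_a)\ge\beta e^{-2}\,\frac{1-e^{-2k^2}}2\ge\frac\beta{20}.
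\]
Integrate over $a$ and use $\E\cos(k\xi_0)=e^{-k^2/2}$.
\end{proof}

\textbf{The Basic Oscillation.}
We will use the early pulse of
\begin{equation}
\label{eq:basic}
F_k(y)=-\frac\beta k\sin(ky_1)\,e_1,\qquad
\beta=\frac H{11k},\qquad k\ge6\max\big\{1,H,\sqrt{H/\eps}\big\}.
\end{equation}
Here $\beta\le\frac1{66}$, the divergence of $v$ is $H$-Lipschitz, and the loss is at most $8\beta^2/k^2\le\eps^2/2$.

\subsection{Main Proof of Theorem \ref{thm:lower}}
\label{sec:pf-lower-main}

\begin{proof}
All fields below are smooth with bounded derivatives, and $c$ denotes positive universal constants.

\emph{Step 1: The term $\eps\sqrt{d/\sigma}$.}
We let the first coordinate oscillate rapidly and use the other coordinates to cancel the divergence.
Let $\beta=\min\{1,\frac18\eps\sqrt{d/\sigma}\}$, and write $y=(y_1,y')$ and $G=(G_1,G')$.
Choose $M$ with $\Pr(|G'|>M)\le\beta/200$.
Let $\chi\in C_c^\infty(\R^{d-1})$ satisfy $0\le\chi\le1$ and equal $1$ on $\{|y'|\le3M\}$.
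Put $V(y')=\chi(y')y'/(d-1)$. For $K\ge1$, use the late pulse of
\[
F(y)=\Big(-\frac\beta K\sin(Ky_1)\Div V(y'),\ \ \beta\cos(Ky_1)V(y')\Big).
\]
This field is divergence free.
For large $K$, we have $\E|F(G)|^2\le\beta^2/(d-1)+O(K^{-2})\le3\beta^2/d$, so the loss is at most $54\sigma\beta^2/d\le\eps^2$.

If initially $|y'|\le M$, then $|y'|\le eM<3M$ throughout the ODE flow.
Along such a trajectory $\Div V=1$, so $y_1$ follows the flow of Lemma~\ref{lem:osc}. Hence
\[
\E_T^{\rm ODE}\cos(Ky_1)\ge\frac\beta{20}-\frac{2\beta}{200}=\frac\beta{25}.
\]
By \eqref{eq:ou}, $\E_T^{\rm SDE}\cos(Ky_1)\to0$ as $K\to\infty$. Therefore
\begin{equation}
\label{eq:lb1}
\Gap\ge\beta/50\ge c\min\{1,\eps\sqrt{d/\sigma}\}.
\end{equation}

\emph{Step 2: The term $\eps\sqrt{\bar\kappa}$.}
We claim that
\begin{equation}
\label{eq:lb2}
\Gap\ge c\min\{1,\eps\sqrt{\bar\kappa}\}.
\end{equation}
Regularity gives $\bar\kappa=\kappa_T\le\lambda_T/\sigma^2$.
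If $\lambda_T\le48\sigma$, the claim follows from \eqref{eq:lb1}.
Otherwise, let $I=[T-\sigma^2/(4\lambda_T),\,T]$, which has length at most $\sigma/2$. On $I$,
\[
t\ge T/2\ge\tfrac14,\qquad1-t\le\tfrac32\sigma,\qquad\lambda_t\ge\lambda_T,\qquad\nu_t=\kappa_t/t^2\le4\lambda_T/\sigma^2 .
\]
In particular, $\int_I\nu_t\dd t\le1$.
Use the pulse on $I$ of the constant field $\mu e_1$, with $\mu=\eps/\sqrt{18\lambda_T}$. Its loss is at most $18\lambda_T\mu^2=\eps^2$.
The ODE law is $N(\mu e_1,I_d)$. By \eqref{eq:ysde}, the SDE law is $N(\mu'e_1,I_d)$, where
\[
\mu'=\mu\int_I\alpha(t)\Big(1+\frac{\lambda_tt}{2(1-t)}\Big)e^{-\frac12\int_t^T\nu}\dd t\ge\frac{\mu\lambda_T}{24\sigma}.
\]
So $\mu'-\mu\ge\mu\lambda_T/(48\sigma)\ge c\,\eps\sqrt{\bar\kappa}$.
The two Gaussians are at distance at least $c\min\{1,\mu'-\mu\}$, which proves \eqref{eq:lb2}.

\emph{Step 3: An oscillation that the noise erases.}
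Use \eqref{eq:basic} with
\[
k=6\max\big\{\sqrt{1+\bar\kappa},\,H,\,\sqrt{H/\eps},\,\Lambda^{-1/2}\big\}.
\]
Lemma~\ref{lem:osc} gives $\E_T^{\rm ODE}\cos(ky_1)\ge e^{-k^2/2}+\beta/20$.
For the SDE, apply Lemma~\ref{lem:compare} on $[0,\frac14]$ with $\rho=p^\star$. Here
\[
A=\E|\Div F_k(G)-G\cdot F_k(G)|\le2\beta,\qquad B^2\le8\bar\kappa\beta^2/k^2\le\beta^2,
\]
so $\|q_{1/4}-p^\star_{1/4}\|_1\le3\beta$.
Since $\nu_t\ge\kappa_t$ and $\kappa_t$ is nondecreasing, we have $N=\int_{1/4}^T\nu_t\dd t\ge\int_{T/2}^T\kappa_t\dd t\ge\Lambda/2$.
Hence $k^2(1-e^{-N})/2\ge k^2\min\{1,\Lambda\}/6\ge6$.
Subtract from \eqref{eq:ou} the same identity for the stationary law $N(0,I_d)$. This gives
\[
\big|\E_T^{\rm SDE}\cos(ky_1)-e^{-k^2/2}\big|\le3\beta e^{-6}\le\beta/40 .
\]
Therefore
\begin{equation}
\label{eq:lb3}
\Gap\ge\TV(p_T,q_T)\ge\frac\beta{80}\ge c\min\Big\{\frac H{\sqrt{1+\bar\kappa}},\,1,\,\sqrt{H\eps},\,H\sqrt\Lambda\Big\}.
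\end{equation}

\emph{Step 4: An oscillation followed by a shear.}
A shear moves the oscillation to frequencies that any positive noise erases.
Use \eqref{eq:basic} with $k=6\max\{1,H,\sqrt{H/\eps},\sqrt\sigma/\eps\}$.
Add the late pulse of the divergence-free field $k^{-1}\sin(Ky_2)e_1$, where $K\ge1$.
The added loss is at most $18\sigma/k^2\le\eps^2/2$.

Under the ODE, the final first coordinate is $y_1=\xi_1+S/k$.
Here $\xi_1$ is as in Lemma~\ref{lem:osc}, $S=\sin(Ky_2)$, and $y_2\sim N(0,1)$ is independent of $\xi_1$.
We have $\E\sin(k\xi_1)=0$ by symmetry, and $\E[S\sin S]\ge\sin(1)\,\E S^2\ge\frac13$. Hence
\[
\E_T^{\rm ODE}[\sin(ky_1)\sin(Ky_2)]=\E\cos(k\xi_1)\;\E[S\sin S]\ge\beta/60 .
\]
The test function is a combination of the frequencies $ke_1\pm Ke_2$.
By \eqref{eq:ou}, its SDE expectation tends to zero as $K\to\infty$. Therefore
\begin{equation}
\label{eq:lb4}
\Gap\ge\frac\beta{120}\ge c\min\Big\{H,\,1,\,\sqrt{H\eps},\,\frac{H\eps}{\sqrt\sigma}\Big\}.
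\end{equation}

\emph{Step 5: Combining the examples.}
If $H\ge(1+\bar\kappa)\eps$, then $H\ge H/\sqrt{1+\bar\kappa}\ge\sqrt{H\eps}$. In this case \eqref{eq:lb3} and \eqref{eq:lb4} give
\[
\Gap\ge c\min\big\{1,\ \sqrt{H\eps},\ H(\sqrt\Lambda+\eps/\sqrt\sigma)\big\}.
\]
If $H<(1+\bar\kappa)\eps$, then $\sqrt{H\eps}\le\eps\sqrt{d/\sigma}+\eps\sqrt{\bar\kappa}$, and the same inequality follows from \eqref{eq:lb1} and \eqref{eq:lb2}.
Averaging it with \eqref{eq:lb1} and \eqref{eq:lb2} proves the theorem.
\end{proof}

\section{Proof of Corollary \ref{cor:fixedL}}
\label{sec:pf-cor}

\begin{proof}
\emph{Lower bound.}
Step 3 of Appendix~\ref{sec:pf-lower-main} uses one coordinate, so it is valid for all $d\ge1$.
Its velocity satisfies $\|D_xv\|_{\rm op}\le1/\sigma+8\beta\le L$.
Since $\bar\kappa\le\sigma^{-2}$ and $\Lambda\ge\lambda T^3/3$, inequality \eqref{eq:lb3} gives the claim.

\emph{Upper bound.}
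Theorem~\ref{thm:upper} gives $\TV(p_T,q_T)\le C_1\sqrt\eps$.
For the bound $C_1\sqrt\lambda$, apply Lemma~\ref{lem:compare} with $\rho_t=p_t$.
This density is positive and $C^1$, and $A=0$.
We estimate $B$ by the two Gr\"onwall arguments of \cite[Lemmas C.2 and C.3]{su}.

Let $\xi_t$ be the trajectory of $u$ with $\xi_0=Y_0$, which has law $p_t^\star$.
Then $|Y_t-\xi_t|\le e^L\int_0^t|\delta(\xi_{t'},t')|\dd t'$, so $(\E|Y_t-\xi_t|^2)^{1/2}\le e^L\eps$.
The field $\hat s$ is $(1+L)/\sigma$-Lipschitz. With Lemma~\ref{lem:true}(b), this gives
\[
\big(\E|\hat s(Y_t,t)|^2\big)^{1/2}\le\frac{\sqrt d+\eps_t+(1+L)e^L\eps}{\sigma}.
\]
Differentiating the change of variables formula along the flow of $v$ gives
\[
\frac{\mathrm d}{\mathrm dt}\nabla\log p_t(Y_t)=-D_xv(Y_t,t)^\top\nabla\log p_t(Y_t)-\nabla\Div v(Y_t,t).
\]
Hence $|\nabla\log p_t(Y_t)|\le e^L(|Y_0|+H)$.
Squaring these two estimates and integrating in time gives $B\le C_1\sqrt\lambda$, after enlarging $C_1$ if needed.
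\end{proof}

\section{Proof of Theorem \ref{thm:transfer}}
\label{sec:pf-transfer}

\begin{proof}
The function $\Gamma$ does not depend on the target. For each $i$, Theorem~\ref{thm:upper} gives
\[
|J_{\rm ODE}(\theta_i)-J_{\rm SDE}(\theta_i)|\le2R\,\Gamma(\eps^{(i)}).
\]
Apply this at $i$ and at $i+1$, and add the assumed SDE improvement.
\end{proof}

\textbf{Verification of Remark~\ref{rem:transfer}.}
The proof of \cite[Theorem C.1]{su} shows that $\TV(q_T,p_T^\star)\le\frac12\sqrt{C_{\lambda,T}}\,\eps$.
For a common target, the triangle inequality therefore forces
\[
\Delta_i\le R\sqrt{C_{\lambda,T}}\,\big(\eps^{(i)}+\eps^{(i+1)}\big).
\]
The penalty in \cite[Theorem 4.2]{su} equals this quantity plus $2RC_{\rm ODE}\big(\sqrt{\eps^{(i)}}+\sqrt{\eps^{(i+1)}}\big)$.
It is thus strictly larger than any positive $\Delta_i$.

For the second statement, fix $d$, $T\ge\frac12$ and $H>0$, and let $\eps\to0$ with constant noise $\lambda=o(\eps)$.
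Then $\Gamma(\eps)=O(\sqrt\lambda+\eps\log^2(e/\eps))=o(\sqrt\eps)$.
Take the point mass target and $u_{\theta_i}=u$, and let $u_{\theta_{i+1}}$ be given by \eqref{eq:basic} with $k=6\sqrt{H/\eps}$.
For small $\eps$, both satisfy Assumption~\ref{ass} with error $\eps$.
For the reward $r(x)=\cos(kx_1/\sigma)$, Lemma~\ref{lem:osc} gives an ODE gain of at least $\beta/20=\sqrt{H\eps}/1320$.
The SDE gain is at least $\beta/20-4\Gamma(\eps)$, which exceeds our penalty $4\Gamma(\eps)$ for small $\eps$.

\end{document}
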